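# The Batch Size Decides What Stochastic Jacobian Descent Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic sub-Jacobian descent (SSJD) handles many objectives by aggregating the gradients of a random batch of them. With one objective per training example, the Pareto set is very large, and we ask which of its points SSJD selects. For a class of non-conflicting aggregators containing UPGrad and MGDA, the answer is governed by the ratio $\alpha$ of the batch size to the number of parameters. With large batches, SSJD applied to squared distances approaches the Tukey median. With small batches, a repeated example takes control of the model. In Gaussian linear regression with the Huber loss, we locate the transition exactly. The breakdown point of SSJD is zero for $\alpha\le2$. For $\alpha>2$, it is the solution $\varepsilon<1-2/\alpha$ of
$$\mathrm{KL}\Big(\tfrac1\alpha\,\Big\|\,\tfrac{1-\varepsilon}2\Big)=\log\tfrac1{1-\varepsilon},$$
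which increases to $1/3$. Below this fraction of outliers, the limiting error is bounded independently of the dimension. Above it, SSJD fits an arbitrarily mislabeled repeated example to exponential precision.

> **Algorithm 1: SSJD with aggregator $\mathcal A$ and batch size $b$**
>
> **Input:** objectives $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, a point $x_1$, step sizes $\eta_t>0$.
>
> For $t=1,2,\dots$
> 1. Draw $i_1,\dots,i_b$ independently and uniformly from $\{1,\dots,m\}$.
> 2. Let $J$ have rows $\nabla f_{i_1}(x_t),\dots,\nabla f_{i_b}(x_t)$.
> 3. Set $x_{t+1}=x_t-\eta_t\mathcal A(J)$.

## 1 Introduction

Gradient-based multi-objective methods look for updates that harm no objective. Quinton and Rey (2024) describe them as instances of Jacobian descent, in which an *aggregator* maps the Jacobian to an update. They introduce the aggregator UPGrad and give conditions under which it reaches the Pareto front. They also propose instance-wise risk minimization (IWRM), where every training loss is an objective. Since the full Jacobian is then too large, their experiments use SSJD, which their convergence theorem does not cover.

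For IWRM, extending that theorem would say little. If $f_i(x)=\frac12\|x-z_i\|^2$, the Pareto set is the whole convex hull of the data. Full Jacobian descent with UPGrad stops as soon as it enters this hull. SSJD keeps moving, because a point that is optimal for the training set need not be optimal for a batch. The sampling therefore selects the solution, and we want to know which one.

Our starting point is that a non-conflicting aggregator gives every sampled example a veto. A direction opposed by a fraction $d$ of the examples survives a batch with probability $(1-d)^b$. This exponential factor outweighs the gradient norms, so SSJD behaves like a voting rule. It competes with a second exponential factor: in dimension $n$ there are many directions, and the aggregator can choose one after seeing the batch. Balancing the two factors gives the transition.

**Contributions.** (1) We bound the expected update of SSJD for arbitrary objectives, and deduce that its equilibria are approximate centerpoints when batches are large. (2) For squared distances, we prove almost sure convergence to an approximate Tukey median, with a batch size independent of $m$. (3) We show that UPGrad drives a repeated, possibly non-convex objective to near-stationarity when the gradients are sufficiently independent, whatever the other objectives prefer. (4) We determine the exact asymptotic breakdown point of SSJD in Gaussian linear regression. It is the same for every aggregator in our class.

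## 2 Framework and theoretical results

All objectives are differentiable, and we write $g_i=\nabla f_i(x)$ when $x$ is clear. The symbol $\Pr_i[\cdot]$ denotes the fraction of indices $i\in\{1,\dots,m\}$ having a property. The expected aggregation at $x$ is
$$V(x)=\mathbb E\,\mathcal A(J).$$
Almost sure statements refer to the random batches. Except in Theorem 2, the step sizes satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

### 2.1 Firm aggregators

An aggregator is *non-conflicting* if $\mathcal A(J)$ always lies in the dual cone $\{u:Ju\ge0\}$. The zero aggregator has this property, so we also need to require some progress. Let $\mu(J)$ be the distance from the origin to the convex hull of the rows of $J$. Note that $\mu(J)\ge s$ whenever some unit vector has inner product at least $s$ with every row.

**Definition 1 (Firm).** An aggregator $\mathcal A:\mathbb R^{b\times n}\to\mathbb R^n$ is *firm* if, for every $J$ with rows $J_1,\dots,J_b$,
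$$\|\mathcal A(J)\|\le\max_j\|J_j\|\qquad\text{and}\qquad \min_jJ_j^\top\mathcal A(J)\ge\mu(J)^2/b.$$

MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) returns the point of least norm in the convex hull of the rows. UPGrad returns $\frac1b\sum_j\pi_J(J_j)$, where $\pi_J$ is the projection onto the dual cone.

**Proposition 1.** *MGDA and UPGrad are firm.*

*Proof.* Given in Appendix A.2.

### 2.2 The expected update

For $a>0$ and $0<d<1$, define
$$I(a,d)=\begin{cases}a\log\frac ad+(1-a)\log\frac{1-a}{1-d}&\text{if }a<d,\\0&\text{otherwise.}\end{cases}$$
This function is continuous, and its first branch is $\mathrm{KL}(a\|d)$. For $0\le d\le1$, let
$$R(d)=\inf_{0<q\le1}q^{-n}(1-d+dq)^b.$$
Optimizing over $q$ gives $R(d)=e^{-bI(n/b,d)}$ for $0<d<1$.

**Proposition 2.** *Let $\mathcal A$ be firm, let $\|g_i\|\le G$ for all $i$ at a point $x$, and let $v$ be a unit vector. Suppose that*

- *every $u$ with $u^\top v<0$ satisfies $\Pr_i[u^\top g_i<0]\ge d$, and*
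- *some unit vector $w$ satisfies $\Pr_i[w^\top g_i\ge s]\ge p$, where $s>0$ and $p\ge0$.*

*Then*
$$v^\top V(x)\ \ge\ \frac{s^2}{bG}\,p^b-2G\,R(d).$$

*Proof.* Given in Appendix A.3.

The first term is the progress made on batches that all support $w$. The second is the cost of batches that fail to veto a move against $v$. To compare them, we use the batch size
$$b_0(\gamma,K)=\frac4\gamma\Big((n+1)\log\frac2\gamma+2\log K+5\Big),\qquad 0<\gamma<1\le K.$$

**Corollary 1.** *Let $\mathcal A$ be firm and $V(x)=0$. Suppose that $\|g_i\|\le G$ for all $i$, and that no hyperplane through the origin contains more than a fraction $\zeta$ of the $g_i$. If $0<s\le G$ and $b\ge b_0(\gamma,G/s)$, then every unit vector $w$ satisfies*
$$\Pr_i[w^\top g_i\ge s]\le\frac n{n+1}+\zeta+\gamma.$$

*Proof.* Given in Appendix A.3.

Weak Pareto stationarity only excludes directions that improve every objective. An equilibrium of SSJD also excludes directions that improve a large enough majority at rate $s$. The fraction $n/(n+1)$ is that of the centerpoint theorem (Rado, 1946). No convexity is needed.

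### 2.3 Convergence to the Tukey median

For squared distances we can identify the limit. Let $z_1,\dots,z_m\in\mathbb R^n$ have diameter $\Delta>0$, and define
$$D_s(x)=\min_{\|u\|=1}\Pr_i\big[u^\top(x-z_i)\le s\big].$$
Then $D_0$ is the halfspace depth of Tukey (1975), and $D_s$ is the relaxed depth of Hayakawa, Lyons and Oberhauser (2023). Let $D^*=\max D_0$. The set $\mathcal M$ of maximizers, the *Tukey medians*, is a compact convex subset of the convex hull of the data. Define the set of approximate medians
$$\mathcal M_{s,\gamma}=\{x:D_s(x)\ge D^*-\gamma\}.$$

**Theorem 1.** *Let $f_i(x)=\frac12\|x-z_i\|^2$ and let $\mathcal A$ be firm. Let $0<s\le\Delta$, $0<\gamma<D^*$ and $b\ge b_0(\gamma,\Delta/s)$. From any initial point, almost surely:*

1. *The average $\bar x_T=\sum_{t\le T}\eta_tx_t/\sum_{t\le T}\eta_t$ lies in $\mathcal M_{s,\gamma}$ for all large $T$.*
2. *The iterates satisfy $\limsup_t\operatorname{dist}(x_t,\mathcal M)\le\sup_{x\in\mathcal M_{s,\gamma}}\operatorname{dist}(x,\mathcal M)$.*

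*Proof sketch.* To first order, a firm step does not move away from any point in the convex hull of the batch. Up to a factor depending on $n$ and $\gamma$, this hull misses a median exponentially less often than it stays away from a point outside $\mathcal M_{s,\gamma}$. The details are in Appendix A.4.

If $\gamma<1/m$, the compact sets $\mathcal M_{s,\gamma}$ decrease to $\mathcal M$ as $s\downarrow0$. Hence, on every data set, the limiting distance from the iterates to the Tukey medians tends to zero as $b\to\infty$. SGD on the same losses converges to the mean.

### 2.4 Capture by a repeated objective

Smaller batches behave very differently. An objective occupying a fraction $\varepsilon$ of the indices is missing from a batch with probability only $(1-\varepsilon)^b$, so it almost always has a veto. Other objectives have a veto only when sampled, and the aggregator can often avoid conflict with those that are. The next condition measures how much room it has to do so. It is a form of robust Kruskal rank (Bhaskara, Charikar and Vijayaraghavan, 2014).

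**Definition 2 (Independent gradients).** Let $k\le m$ and $0<\sigma\le1$. Vectors $g_1,\dots,g_m$ are *$(k,\sigma)$-independent* if every set of at most $k$ distinct elements of $\{g_i/\|g_i\|:g_i\ne0\}$ has a Gramian with all eigenvalues at least $\sigma^2$.

For losses $f_i(x)=\ell_i(a_i^\top x)$, it suffices to check the Gramians of the normalized inputs of distinct examples. The point $x$, the values of the labels and the functions $\ell_i$ only affect signs.

For $0<\delta<1$ with $(1-\delta)k\ge2$, put
$$Q=\mathbb P\Big(\mathrm{Bin}\big(b,\tfrac{1-\varepsilon}2\big)\le(1-\delta)k-2\Big),\qquad \tau=\frac{\sigma^2}{88\,m^{3+1/\delta}}.\tag{1}$$

**Theorem 2.** *Suppose that at least a fraction $\varepsilon$ of the objectives equal one function $f_0\ge0$ with $\beta$-Lipschitz gradient. Suppose that, at every point the iterates can reach, the gradients are $(k,\sigma)$-independent and have norms at most $G$. Let $\kappa=\varepsilon Q\tau^2$. For any positive step sizes, SSJD with UPGrad satisfies*
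$$\frac{\sum_{t\le T}\eta_t\,\mathbb E\|\nabla f_0(x_t)\|^2}{\sum_{t\le T}\eta_t}\ \le\ \Big(\frac{G(1-\varepsilon)^b}{\kappa}\Big)^2+\frac{2f_0(x_1)+\beta G^2\sum_{t\le T}\eta_t^2}{\kappa\sum_{t\le T}\eta_t}.$$

*Proof sketch.* A theorem of Wagner and Welzl bounds from below the probability that a random batch has a nontrivial dual cone. That cone could be too thin to be useful. We therefore apply their theorem in a slightly smaller subspace, chosen so that any feasible direction in it is nearly orthogonal to fewer than $k$ distinct gradient directions. Independence then lets us perturb that direction to obtain the margin $\tau$. The details are in Appendix A.5.

If $(1-\varepsilon)b\le2(1-\delta)k-6$, then $Q\ge1/2$. For fixed $\delta$ and $\varepsilon$, the constant $1/\kappa$ is then polynomial in $m$ and $1/\sigma$. So $f_0$ approaches stationarity at a polynomial rate, down to a floor exponentially small in $b$, however much this costs the majority.

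### 2.5 The breakdown point

The exponents in Proposition 2 and Theorem 2 match, which yields a sharp threshold.

Fix $\alpha>0$ and $0<\varepsilon<1$. Let $n\to\infty$ with
$$b/n\to\alpha,\qquad m/n\to\infty,\qquad\log m=o(n).$$
The training set has $m-\lceil\varepsilon m\rceil$ *clean* examples
$$y_i=a_i^\top x^*+\xi_i,\qquad a_i\sim\mathcal N(0,I_n),\quad\xi_i\sim\mathcal N(0,1),$$
with all $a_i,\xi_i$ independent. The other $\lceil\varepsilon m\rceil$ examples are *outliers*. They satisfy $\|a_i\|\le n$, have arbitrary labels, and may depend on the clean examples. The objectives are $f_i(x)=\ell(a_i^\top x-y_i)$, where $\ell$ is the Huber loss: $\ell(0)=0$ and $\ell'(\rho)=\max(-1,\min(1,\rho))$.

Define
$$\theta(\alpha,\varepsilon)=\frac1{1-\varepsilon}\exp\Big(-I\big(\tfrac1\alpha,\tfrac{1-\varepsilon}2\big)\Big).$$
This is continuous and strictly increasing in $\varepsilon$. It exceeds $\frac{1+\varepsilon}{2(1-\varepsilon)}$ and tends to that value as $\alpha\to\infty$.

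If $\alpha\le2$, then $\theta=1/(1-\varepsilon)>1$, and we set $\varepsilon^*(\alpha)=0$. If $\alpha>2$, then $\theta(\alpha,0)<1<\theta(\alpha,1/3)$, and we let $\varepsilon^*(\alpha)$ be the unique solution of $\theta=1$.

| $\alpha$ | $\le2$ | $3$ | $4$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\varepsilon^*(\alpha)$ | $0$ | $0.04$ | $0.09$ | $0.20$ | $0.31$ | $1/3$ |

*Table 1: The breakdown point of SSJD, with intermediate values rounded.*

**Theorem 3.** *In each case below, with probability tending to one over the clean examples, the conclusion holds for every firm aggregator and every initial point.*

1. *Let $\varepsilon<\varepsilon^*(\alpha)$, and fix $r>\tan\big(\pi(\theta(\alpha,\varepsilon)-\frac12)\big)$. For every choice of outliers, almost surely*
$$\limsup_{t\to\infty}\|x_t-x^*\|\le r.$$
2. *Let $\varepsilon>\varepsilon^*(\alpha)$, and fix a unit vector $a_0$. For every $y_0\in\mathbb R$, if all outliers equal $(a_0,y_0)$, then almost surely*
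$$\limsup_{t\to\infty}|a_0^\top x_t-y_0|\le e^{-cn},$$
*where $c>0$ depends only on $\alpha$ and $\varepsilon$. In particular, the limiting error is unbounded as $|y_0|\to\infty$.*

*Proof sketch.* Far from $x^*$, the outliers can veto the way back unless the batch contains none of them, which has probability about $(1-\varepsilon)^b$. A step away from $x^*$ is opposed by about half of the clean examples or more. It is possible with probability at most $\exp(-bI(\frac1\alpha,\frac{1-\varepsilon}2)+o(n))$, and a repeated outlier attains this exponent. The ratio of these two probabilities is $\theta^be^{o(n)}$. The details are in Appendix A.6.

As $\alpha\to\infty$, the radius in the first case tends to $\tan\frac{\pi\varepsilon}{1-\varepsilon}=O(\varepsilon)$.

Both cases differ from minimizing the average loss $\bar f$. For the outliers of the second case, use $\ell(\rho-\xi)-\ell(\xi)\ge|\rho|-2|\xi|-\frac12$ and the uniform convergence of the clean average of $|v^\top a_i|$ to $\sqrt{2/\pi}$ over unit vectors $v$. This gives
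$$\bar f(x^*+h)-\bar f(x^*)\ge\big((1-\varepsilon)\sqrt{2/\pi}-\varepsilon-o(1)\big)\|h\|-O(1).$$
So for $\varepsilon\le0.4$, the minimizer of $\bar f$ has bounded error on the very data that capture SSJD. Conversely, if $\|a_0\|=\sqrt n$, fitting the outliers saves a loss of order $\varepsilon|y_0|$ at a cost of order $|y_0|/\sqrt n$. The minimizer of $\bar f$ then diverges with $y_0$, while SSJD stays within distance $r$ if $\varepsilon<\varepsilon^*(\alpha)$.

## 3 Existing guarantees

Quinton and Rey (2024) analyze UPGrad with the full Jacobian. Hu, Ho and Yu (2026) give rates to Pareto stationarity for a broad class of non-conflicting aggregators, also with the full Jacobian. Stochastic multi-gradient methods (Liu and Vicente, 2021; Chen, 2026) use a noisy gradient of every objective. Xiao, Ban and Ji (2023) also sample objectives, within a different algorithm whose target is again Pareto stationarity. None of these results says which point SSJD selects.

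Boudou et al. (2026) show that only positively affine aggregators preserve monotonicity for all convex losses. The usual route to last-iterate guarantees is therefore unavailable in general. Theorems 1 and 3 obtain such guarantees without monotonicity. To our knowledge, they are the first results locating the limit of SSJD within the Pareto set.

The depth of a parameter in terms of per-example gradients is due to Mizera (2002), extending the regression depth of Rousseeuw and Hubert (1999). The value $1/3$ is the breakdown point of the Tukey median under symmetry (Donoho and Gasko, 1992) and of the deepest regression (Van Aelst and Rousseeuw, 2000). Those estimators maximize depth by definition, whereas SSJD never evaluates it. In voting theory, Kramer (1977) showed that successive vote-maximizing proposals approach the minmax set, the counterpart of the Tukey median. The distance argument in Theorem 1 is a stochastic relative of his.

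The constant $2$ is the classical threshold for random points to lie in a halfspace (Wendel, 1962; Cover, 1965). Wagner and Welzl (2001) showed that balanced distributions minimize this probability. Upper bounds in terms of depth are due to Hayakawa, Lyons and Oberhauser (2023), and related bounds appear in scenario optimization (Campi and Garatti, 2008). Lemma 2 is a version of these known bounds, proved with the sampling argument of Clarkson and Shor (1989).

## 4 Conclusion

Sampling the rows of the Jacobian changes the estimator that a non-conflicting method computes. Large batches lead to deep, robust solutions, and small batches give control to repeated examples. In Gaussian regression, one explicit curve separates the two behaviors for all firm aggregators. Batches in deep learning are far smaller than the number of parameters, so heavily duplicated examples deserve particular care under IWRM.

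**Limitations and future directions.** Theorems 1 and 3 describe limits in time. The drift we prove in the robust regime is exponentially small in $b$, so we do not obtain an efficient robust estimator. We do not treat $\varepsilon=\varepsilon^*(\alpha)$, and we do not claim that the radius in Theorem 3 is optimal. Batches are sampled with replacement. For general objectives, Corollary 1 describes equilibria without proving convergence to them. We have not tested Definition 2 on neural networks.

## A Proofs

### A.1 Preliminary results

We use three published results.

**Fact 1 (Robbins and Siegmund, 1971).** Let $U_t,Z_t\ge0$ be adapted and satisfy $\mathbb E_tU_{t+1}\le(1+c_t)U_t+c_t-Z_t$, where $c_t\ge0$ is summable. Then almost surely $U_t$ converges and $\sum Z_t<\infty$.

**Fact 2 (Wagner and Welzl, 2001).** Let $X_1,\dots,X_N$, with $N\ge1$, be i.i.d. with a density on $\mathbb R^{n'}$. Their convex hull misses the origin with probability at least $\mathbb P(\mathrm{Bin}(N-1,\frac12)\le n'-1)$.

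Consequently, for any distribution and any $N\ge0$,
$$\mathbb P\big(\exists u:\|u\|=1,\ u^\top X_j\ge0\ \forall j\big)\ge\mathbb P\big(\mathrm{Bin}(N,\tfrac12)\le n'-1\big).\tag{2}$$
Indeed, (2) holds after adding independent Gaussian noise to the $X_j$. The event is closed, so the portmanteau theorem preserves the bound as the noise vanishes.

**Fact 3 (Chen and Dongarra, 2005; see Halko et al., 2011, Proposition A.3).** For $N\ge n'\ge2$, the least singular value of an $N\times n'$ standard Gaussian matrix is at most $\lambda$ with probability at most $(e\sqrt N\lambda)^{N-n'+1}$.

**Lemma 1.** *Let $L\ge0$ have a $\beta$-Lipschitz gradient, and let $\lambda\ge0$. Suppose that $\|\mathcal A(J)\|^2\le C(1+L(x))$ for all points and batches, and that $\nabla L^\top V\ge c>0$ on $\{L>\lambda\}$. Then $\limsup_tL(x_t)\le\lambda$ almost surely.*

*Proof.* Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min(1,(s-\lambda)_+)$, and let $U=\varphi\circ L$. Then $L\le U+\lambda+1$. Since $\|\nabla L\|^2\le2\beta L$, the gradient $\nabla U=\varphi'(L)\nabla L$ is Lipschitz with constant $\beta+2\beta(\lambda+1)$. The descent inequality gives, for some constant $C'$,
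$$\mathbb E_tU(x_{t+1})\le(1+C'\eta_t^2)U(x_t)+C'\eta_t^2-c\,\eta_t\varphi'(L(x_t)).$$
By Fact 1, $U(x_t)$ converges and $\sum\eta_t\varphi'(L(x_t))<\infty$. A positive limit would keep $\varphi'(L(x_t))$ eventually bounded away from zero, contradicting $\sum\eta_t=\infty$. So $U(x_t)\to0$. ∎

**Lemma 2.** *Let $F\subseteq\mathbb R^n$ be an affine subspace, and draw $b$ i.i.d. non-strict affine inequalities. Suppose that each fixed $u\in F$ violates a random inequality with probability at least $d$. Then the system has a solution in $F$ with probability at most $R(d)$.*

*Proof.* For $S\subseteq\{1,\dots,b\}$, let $u_S$ be the least-norm point of $F$ satisfying the inequalities in $S$, if one exists.

Suppose that the whole system is feasible. By the KKT conditions and Carathéodory's theorem for cones, its least-norm solution has multipliers supported on a set $S_0$ of at most $n$ indices. Then $u_S$ equals that solution whenever $S\supseteq S_0$.

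Form $S$ by keeping each index independently with probability $q$. Let $\mathcal E$ be the event that $u_S$ exists and satisfies all $b$ inequalities. Conditioning on the inequalities gives $\mathbb P(\mathcal E)\ge q^n\,\mathbb P(\text{feasible})$. Conditioning instead on $S$ and its inequalities gives
$$\mathbb P(\mathcal E)\le\mathbb E(1-d)^{b-|S|}=(1-d+dq)^b.$$
Combine the two bounds and optimize over $q$. ∎

**Lemma 3.** *If $0<\gamma<d\le1\le K$ and $b\ge b_0(\gamma,K)$, then $72\,bK^2R(d)\le(1-d+\gamma)^b$.*

*Proof.* Take $q=\gamma/2$. Then $1-d+dq\le(1-d+\gamma)(1-\gamma/2)$, so
$$R(d)\le(2/\gamma)^ne^{-\gamma b/2}(1-d+\gamma)^b.$$
Since $b\le(4/\gamma)e^{\gamma b/4}$,
$$\frac{72\,bK^2R(d)}{(1-d+\gamma)^b}\le144K^2(2/\gamma)^{n+1}e^{-\gamma b/4}\le144e^{-5}<1.\qquad∎$$

### A.2 Proposition 1

Let $a$ be the least-norm point of the convex hull of the rows. Then $\|a\|\le\max_j\|J_j\|$, and optimality gives $J_j^\top a\ge\|a\|^2=\mu(J)^2$. So MGDA is firm.

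Projection onto a closed convex cone does not increase norms, so UPGrad satisfies the norm bound. For every unit vector $w$ in the dual cone, Moreau's decomposition gives
$$J_j^\top\pi_J(J_j)=\|\pi_J(J_j)\|^2\ge(w^\top J_j)^2.\tag{3}$$
Also $J_j^\top\pi_J(J_l)\ge0$ for all $j,l$. This settles the case $a=0$. Otherwise, taking $w=a/\|a\|$ in (3) gives $J_j^\top\mathcal A(J)\ge\mu(J)^2/b$. ∎

### A.3 Proposition 2 and Corollary 1

*Proof of Proposition 2.* Call a batch good if $v=\sum_j\lambda_jJ_j$ for some $\lambda_j\ge0$. In that case $\sum\lambda_j\ge1/G$, and firmness gives $v^\top\mathcal A(J)\ge\mu(J)^2/(bG)$. For any other batch, since $\mu(J)\le G$,
$$v^\top\mathcal A(J)\ge-G\ge\frac{\mu(J)^2}{bG}-2G.$$
By Farkas' lemma, a batch that is not good admits $u$ with $u^\top v=-1$ and $Ju\ge0$. By Lemma 2 with $F=\{u:u^\top v=-1\}$, this has probability at most $R(d)$.

Finally, with probability at least $p^b$, all rows satisfy $w^\top J_j\ge s$. Hence $\mathbb E\mu(J)^2\ge s^2p^b$. Taking expectations proves the claim. ∎

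*Proof of Corollary 1.* Let $d=\frac1{n+1}-\zeta$. The claim is trivial unless $\gamma<d$. Let
$$\mathcal U=\{u\ne0:\Pr_i[u^\top g_i<0]<d\}.$$
Each $u\in\mathcal U$ has $\Pr_i[u^\top g_i\le0]<\frac1{n+1}$. So for any $n+1$ elements of $\mathcal U$, some $g_i$ has positive inner product with all of them. By Carathéodory's theorem, $0\notin\operatorname{conv}\mathcal U$. There is therefore a unit vector $v$ with $u^\top v\ge0$ for all $u\in\mathcal U$.

Proposition 2 applies to this $v$ with $p=\Pr_i[w^\top g_i\ge s]$. Using $V(x)=0$ and Lemma 3,
$$p^b\le2b(G/s)^2R(d)\le(1-d+\gamma)^b.\qquad∎$$

### A.4 Theorem 1

Let $H$ be the convex hull of the sampled points $z_{i_1},\dots,z_{i_b}$. The rows of $J$ are $x-z_{i_j}$, so $\mu(J)=\operatorname{dist}(x,H)$. Define
$$\Phi(x)=\mathbb E\operatorname{dist}(x,H)^2,\qquad\Lambda=s^2(1-D^*+\gamma)^b.$$
The function $\Phi$ is convex.

**Lemma 4.** *Under the assumptions of Theorem 1, $\Phi\ge\Lambda$ outside $\mathcal M_{s,\gamma}$. Moreover, for all $x$ and all $z^*\in\mathcal M$,*
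$$(x-z^*)^\top V(x)\ge\frac1{2b}\Big(\Phi(x)-\frac\Lambda2\Big).$$

*Proof.* If $x\notin\mathcal M_{s,\gamma}$, some unit vector $u$ satisfies $\Pr_i[u^\top(x-z_i)>s]>1-D^*+\gamma$. When the whole batch lies in this halfspace, $\mu(J)\ge s$. This proves the first claim.

Let $G=\|x-z^*\|+\Delta$, which bounds all gradient norms. If $z^*\in H$, then $x-z^*$ is a convex combination of the rows, so $(x-z^*)^\top\mathcal A(J)\ge\mu(J)^2/b$. Otherwise, this inner product is at least $-G^2\ge\mu(J)^2/b-2G^2$.

If $z^*\notin H$, the inequalities $u^\top(z^*-z_{i_j})\ge1$ have a common solution. Each fixed $u$ violates a random one with probability at least $D^*$. By Lemma 2, $\mathbb P(z^*\notin H)\le R(D^*)$.

Every point of $H$ is within $\Delta$ of $z^*$, so $G\le\mu(J)+2\Delta$ for every batch. Thus $G^2\le2\Phi(x)+8\Delta^2$, and
$$(x-z^*)^\top V(x)\ge\Big(\frac1b-4R(D^*)\Big)\Phi(x)-16\Delta^2R(D^*).$$
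Lemma 3 gives $R(D^*)\le1/(72b)$ and $\Delta^2R(D^*)\le\Lambda/(72b)$, which proves the second claim. ∎

*Proof of Theorem 1.* We start with the second statement. Let $L(x)=\frac12\operatorname{dist}(x,\mathcal M)^2$. Its gradient is $1$-Lipschitz and equals $x-z^*$, where $z^*$ is the nearest median. By Lemma 4, $\nabla L^\top V\ge\Lambda/(4b)$ outside $\mathcal M_{s,\gamma}$. Also $\|\mathcal A(J)\|\le\operatorname{dist}(x,\mathcal M)+\Delta$.

The set $\mathcal M_{s,\gamma}$ is bounded, since it lies within distance $s$ of the convex hull of the data. Lemma 1 with $\lambda=\sup_{\mathcal M_{s,\gamma}}L$ proves the second statement. In particular, the iterates are almost surely bounded.

Now fix $z^*\in\mathcal M$ and write $A_t$ for the aggregation at step $t$. We have
$$\|x_{t+1}-z^*\|^2=\|x_t-z^*\|^2-2\eta_t(x_t-z^*)^\top A_t+\eta_t^2\|A_t\|^2.$$
Almost surely, $\sum\eta_t^2\|A_t\|^2<\infty$. The martingale $\sum\eta_t(x_t-z^*)^\top(A_t-V(x_t))$ has almost surely summable conditional variances, so it converges. Telescoping shows that $\sum_{t\le T}\eta_t(x_t-z^*)^\top V(x_t)$ is bounded above in $T$. By Jensen's inequality and Lemma 4,
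$$\limsup_T\Phi(\bar x_T)\le\limsup_T\frac{\sum_{t\le T}\eta_t\Phi(x_t)}{\sum_{t\le T}\eta_t}\le\frac\Lambda2.$$
Since $\Phi\ge\Lambda$ outside $\mathcal M_{s,\gamma}$, the first statement follows. ∎

### A.5 Theorem 2

The following lemma turns (2) into a bound with a margin.

**Lemma 5.** *Let $g_1,\dots,g_m$ be $(k,\sigma)$-independent, with at least a fraction $\varepsilon$ of them equal to $g_0\ne0$. Draw $b-1$ of them independently and uniformly, and let $Q,\tau$ be as in (1). With probability at least $Q$, there is a unit vector $w$ such that $w^\top g\ge\tau\|g\|$ for $g=g_0$ and for every drawn $g$.*

*Proof.* Let $\mathcal V$ be the set of normalized nonzero $g_i$, and let $v_0=g_0/\|g_0\|$. We may embed the span of $\mathcal V$ isometrically in $\mathbb R^m$ and work there, since projecting $w$ back onto the span and normalizing can only improve its margin. Let $n'=\lceil(1-\delta)k\rceil$, so that $2\le n'\le k$ and $k-n'+1\ge\delta k$.

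*Step 1: choosing a subspace.* Put
$$\lambda=\frac{m^{-1/\delta}}{4e\sqrt k},\qquad\nu=\frac{\sigma\lambda}{2m\sqrt k}.$$
We construct an $n'$-dimensional subspace $E$ such that, for every unit $u\in E$, the set
$$\mathcal V_u=\{v\in\mathcal V:|u^\top v|<\nu\}$$
has fewer than $k$ elements.

Let $\Gamma$ be an $m\times n'$ standard Gaussian matrix. For a $k$-element set $S\subseteq\mathcal V$, let $M_S$ be the matrix with rows $S$. Write $M_S=P_SO_S$, where $P_S\succeq\sigma I$ is the square root of the Gramian and $O_S$ has orthonormal rows. Then $O_S\Gamma$ is a $k\times n'$ standard Gaussian matrix. By Fact 3, its least singular value is at most $\lambda$ with probability at most
$$(m^{-1/\delta}/4)^{k-n'+1}\le m^{-k}/4.$$
There are at most $m^k$ sets $S$, and Markov's inequality gives $\mathbb P(\|\Gamma\|_F>2m)\le1/4$. We can therefore fix $\Gamma$ of rank $n'$ with $\|\Gamma\|_F\le2m$ and all these singular values above $\lambda$. Let $E$ be its range.

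A unit vector $u=\Gamma h$ has $\|h\|\ge1/(2m)$, so $\|M_Su\|\ge\sigma\lambda/(2m)=\nu\sqrt k$. Hence no $k$-element set $S$ is contained in $\mathcal V_u$.

*Step 2: finding a feasible direction.* Fix a subspace $E'\subseteq E\cap v_0^\perp$ of dimension $n'-1$. The number $N$ of draws different from $g_0$ has law $\mathrm{Bin}(b-1,1-\varepsilon')$ for some $\varepsilon'\ge\varepsilon$. Given $N$, their projections onto $E'$ are i.i.d.

By (2), with conditional probability at least $\mathbb P(\mathrm{Bin}(N,\frac12)\le n'-2)$, some unit $u\in E'$ has nonnegative inner product with every draw. Averaging over $N$, this event has probability at least
$$\mathbb P\Big(\mathrm{Bin}\big(b-1,\tfrac{1-\varepsilon'}2\big)\le n'-2\Big)\ge Q.$$

*Step 3: creating a margin.* Take such a $u$. The set $\mathcal V_u$ contains $v_0$ and has fewer than $k$ elements. By Definition 2, there is a vector $z$ with $z^\top v=1$ for all $v\in\mathcal V_u$ and $\|z\|\le\sqrt k/\sigma$.

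Let $c=\nu\sigma/(2\sqrt k)$ and $w'=u+cz$, so that $\|cz\|\le\nu/2$.

- If $v\in\mathcal V_u$ is $v_0$ or a normalized draw, then $u^\top v\ge0$, so $w'^\top v\ge c$.
- Any other normalized draw $v$ has $u^\top v\ge\nu$, so $w'^\top v\ge\nu/2\ge c$.

Since $\|w'\|\le2$, the unit vector $w'/\|w'\|$ has margin at least
$$\frac c2=\frac{\sigma^2m^{-1/\delta}}{32e\,mk^{3/2}}\ge\tau.\qquad∎$$

*Proof of Theorem 2.* Fix a reachable point $x$ with $g_0=\nabla f_0(x)\ne0$. Batches containing no copy of $f_0$ have probability at most $(1-\varepsilon)^b$. On them, $g_0^\top\mathcal A(J)\ge-G\|g_0\|$.

On the other batches, every term of $g_0^\top\mathcal A(J)=\frac1b\sum_jg_0^\top\pi_J(J_j)$ is nonnegative. For each $j$, with probability at least $\varepsilon Q$, the $j$th objective is a copy of $f_0$ and the remaining draws satisfy the conclusion of Lemma 5. By (3), we then have $g_0^\top\pi_J(J_j)\ge\tau^2\|g_0\|^2$. With $B=G(1-\varepsilon)^b/\kappa$, it follows that
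$$g_0^\top V(x)\ge\kappa\|g_0\|^2-\kappa B\|g_0\|\ge\frac\kappa2\big(\|g_0\|^2-B^2\big).$$
This also holds when $g_0=0$. By smoothness,
$$\mathbb Ef_0(x_{t+1})\le\mathbb Ef_0(x_t)-\frac{\kappa\eta_t}2\Big(\mathbb E\|\nabla f_0(x_t)\|^2-B^2\Big)+\frac{\beta G^2\eta_t^2}2.$$
Sum over $t\le T$ and use $f_0\ge0$. ∎

### A.6 Theorem 3

We first collect the properties of the clean sample that we need.

**Lemma 6.** *Fix $0<\delta<1$ and a unit vector $a_0$. Let $k=\lfloor(1-\delta)n\rfloor$, $\sigma=m^{-2/\delta}/(2en)$ and $\omega=(n/m)^{1/4}$. With probability tending to one:*

- *(a) Every clean input satisfies $1\le\|a_i\|\le2\sqrt n$.*
- *(b) For every subset of $\mathbb R^{n+1}$ that is a union of two intersections of two halfspaces, the fraction of clean pairs $(a_i,\xi_i)$ in it is within $\omega$ of its Gaussian measure.*
- *(c) Any at most $k$ vectors among $a_0$ and the normalized clean inputs have a Gramian with all eigenvalues at least $\sigma^2$.*

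*Proof.* Property (a) fails with probability at most $me^{-\Omega(n)}\to0$. The class in (b) has VC dimension $O(n)$, so the expected largest deviation is $O(\sqrt{n/m})=o(\omega)$.

For (c), by rotation invariance, the joint law of the Gramians is unchanged if $a_0$ is the normalization of one more independent Gaussian vector. That vector also has norm at most $2\sqrt n$ with probability tending to one. By Fact 3, a given set of $k$ of these Gaussian vectors has least singular value at most $m^{-2/\delta}/(e\sqrt n)$ with probability at most $m^{-2n}$. There are at most $m^n$ such sets. Normalizing the vectors loses a factor of at most $2\sqrt n$, and smaller sets inherit the bound. ∎

We work on this event, with $n$ large. All $o(1)$ terms below are uniform in $x$, the outliers and the aggregator. Write $h=x-x^*$. A clean example has residual $\rho_i=a_i^\top h-\xi_i$ and gradient $g_i=\ell'(\rho_i)a_i$. All gradients, including those of outliers, have norm at most $n$.

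*Proof of the first case.* Let $\|h\|\ge r$ and $v=h/\|h\|$. We verify the two hypotheses of Proposition 2. Recall that two centered jointly Gaussian variables with correlation $\chi$ have the same sign with probability $\frac12+\frac1\pi\arcsin\chi$. Below, $(a,\xi)$ is a standard Gaussian pair.

If $u^\top v<0$, then $u^\top a$ and $a^\top h-\xi$ are negatively correlated. They have opposite signs with probability at least $1/2$. By (b), uniformly over such $u$,
$$\Pr_i[u^\top g_i<0]\ge d_n,\qquad d_n\to\tfrac{1-\varepsilon}2.$$

The variables $v^\top a$ and $a^\top h-\xi$ have correlation $\|h\|/\sqrt{1+\|h\|^2}$. They have the same sign with probability $\Psi(\|h\|)\ge\Psi(r)$, where $\Psi(r)=\frac12+\frac1\pi\arctan r$. Each has absolute value below $1/n$ with probability at most $1/n$. When they have the same sign and both absolute values are at least $1/n$, the gradient has inner product at least $n^{-2}$ with $v$. By (b),
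$$\Pr_i[v^\top g_i\ge n^{-2}]\ge p_n,\qquad p_n\to(1-\varepsilon)\Psi(r).$$

Proposition 2 with $G=n$ and $s=n^{-2}$ now gives
$$v^\top V(x)\ge\frac{p_n^b}{bn^5}-2nR(d_n)=\big((1-\varepsilon)\Psi(r)+o(1)\big)^b-\big((1-\varepsilon)\theta+o(1)\big)^b.$$
Since $\frac12<\theta<1$, the assumption on $r$ says exactly that $\Psi(r)>\theta$. For large $n$, the lower bound is thus positive and independent of $x$. Lemma 1 with $L(x)=\frac12\|x-x^*\|^2$ and $\lambda=r^2/2$ completes the proof. ∎

*Proof of the second case.* Here $\theta>1$. By continuity of $I$, we can choose $\delta\in(0,1)$ and $c>0$, depending only on $\alpha$ and $\varepsilon$, such that
$$\vartheta e^{-2c/\alpha}>1-\varepsilon,\qquad\text{where }\vartheta=\exp\Big(-I\big(\tfrac{(1-\delta)^2}\alpha,\tfrac{1-\varepsilon}2\big)\Big).\tag{4}$$
Use Lemma 6 with this $\delta$, and define $Q$ and $\tau$ by (1). The large deviation formula for the binomial lower tail gives $Q^{1/b}\to\vartheta$. Since $\log m=o(n)$, we also have $\tau^{1/b}\to1$.

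Let $f_0(x)=\ell(a_0^\top x-y_0)$. Fix $x$ with $|a_0^\top x-y_0|>e^{-cn}$, and write $g_0=\nabla f_0(x)$. Let $S$ consist of the outliers and the clean examples with $|\rho_i|\ge1/n$. This set has the following properties.

- By (b), $|S|/m\ge1-1/n-\omega=1-o(1)$.
- By (a), every gradient indexed by $S$ has norm at least $\min(1/n,e^{-cn})=e^{-cn}$.
- By (c), these gradients are $(k,\sigma)$-independent, since changing signs does not affect the eigenvalues of a Gramian.
- At least a fraction $\varepsilon$ of them equal $g_0$.

Conditionally on lying in $S$, the batch is i.i.d. uniform on $S$. Lemma 5 applies to $S$, and its margin is at least $\tau$ because $|S|\le m$. So with probability at least $\varepsilon Q(1-o(1))^b$, the first draw is an outlier and $\mu(J)\ge\tau e^{-cn}$. On these batches, firmness gives $g_0^\top\mathcal A(J)\ge\tau^2e^{-2cn}/b$.

On every other batch containing an outlier, $g_0^\top\mathcal A(J)\ge0$. The remaining batches have probability at most $(1-\varepsilon)^b$, and on them $g_0^\top\mathcal A(J)\ge-n$. Therefore
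$$\nabla f_0(x)^\top V(x)\ge\frac{\varepsilon Q\tau^2e^{-2cn}}b(1-o(1))^b-n(1-\varepsilon)^b=\big(\vartheta e^{-2c/\alpha}+o(1)\big)^b-\big(1-\varepsilon+o(1)\big)^b.$$
By (4), for large $n$ this lower bound is positive and independent of $x$ and $y_0$. Lemma 1 with $L=f_0$ and $\lambda=\ell(e^{-cn})$ gives $\limsup_t|a_0^\top x_t-y_0|\le e^{-cn}$ almost surely. In particular,
$$\liminf_t\|x_t-x^*\|\ge|y_0-a_0^\top x^*|-e^{-cn}.\qquad∎$$
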